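# Near-Optimal Unbiased Sampling of Public Opinions under Voter Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations among opinions can reduce the number of interviews that an unbiased poll needs. Huang, Li and Chen showed that the best *partitioned* poll is found by solving a Min-$r$-Partition problem. We drop the restriction to partitions and optimize over all non-adaptive linear unbiased polls. For their voter model, on every weighted directed network, we determine up to a universal constant the least number of interviews that achieves a given expected variance, and we attain it up to a constant in polynomial time. The answer is given by a $k$-median problem. With $(1+\varepsilon)r$ interviews, our algorithm comes within a factor $O(1/\varepsilon)$ of the best variance attainable with $r$, and improving the order of this factor is NP-hard. We also show that partitions need $\Theta(\log n/\log\log n)$ times as many interviews as necessary in the worst case, and that at equal sample size their variance can be $\Omega(n^{1/3})$ times too large. The main tool is a new inequality for random variables generated by copying.

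## 1 Introduction

A pollster wants an unbiased estimate of the average opinion of $n$ people from few interviews. Huang, Li and Chen (2017) proposed to group people who tend to agree and to sample each group separately. Their main theorem identifies the best such poll with an optimal Min-$r$-Partition of a graph built from pairwise opinion similarities. They also computed these similarities in a model of social interaction, the Voter model with Innate Opinions (VIO).

That theorem compares partitions only with one another. A poll may also use unequal probabilities, dependent draws, or regression weights of either sign. In this paper we look for the best poll when all of these are allowed, and call the task *Optimal Unbiased Sampling (OUS)* (Section 2).

We show that in the VIO model, OUS reduces to $k$-median clustering under the square root of the disagreement probability. This gives an approximation algorithm, which we complement with a matching hardness result (Section 3). The difficult step is a lower bound that holds for every poll. We derive it from a geometric property of opinions that spread by copying (Section 4). Finally, we use this bound to determine how much partitioned sampling loses (Section 5).

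Our contributions are thus: (a) a characterization, up to a universal constant, of the optimal number of interviews for every VIO instance; (b) the tight polynomial-time tradeoff $\Theta(1/\varepsilon)$ between extra interviews and variance; and (c) the exact order of the worst-case price of using partitions.

**Related Work.** The edge weights of Huang, Li and Chen satisfy the triangle inequality, so their problem is a case of metric min-sum clustering. That problem has a bicriteria constant approximation (Bartal, Charikar and Raz 2001), an $O(\log n)$ approximation (Behsaz et al. 2019), and a fixed-parameter approximation scheme (Karthik et al. 2026). These guarantees are relative to the best partition. By Theorem 3, even an exact partitioning algorithm cannot give our guarantee.

In survey sampling, Godambe and Joshi (1965) gave the classical lower bound on expected variance for independent values. Mukerjee and Sengupta (1989) studied optimal linear unbiased strategies under general correlations, which is essentially the OUS problem. We know of no earlier polynomial-time approximation guarantee for it in voter models.

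Our estimator is assembled from known parts. It is a difference estimator (Cassel, Särndal and Wretman 1976) with importance sampling. Cluster centers serve as proxies in a similar way in Creutzig et al. (2009) and Axiotis et al. (2024), who study classes of Lipschitz or Hölder functions. What is new here is its near-optimality for each individual VIO instance. Our key inequality has an analogue for effective resistances that follows from the theorem of Foster (1949). Directed voter dynamics need a different proof.

## 2 Formulating the OUS Problem

Let $V$ be a set of $n$ people with opinions $f:V\to\{0,1\}$ drawn from a prior. We wish to estimate $\bar f=\frac1n\sum_v f(v)$. The subscripts $M$ and $S$ refer to the randomness of the prior and of the sampling, and $\|X\|^2=\mathbb E_M[X^2]$. The similarity of $u$ and $v$ is $\sigma_{uv}=\mathbb P_M[f(u)=f(v)]$. We define the *opinion distance*
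$$d(u,v)=\sqrt{1-\sigma_{uv}}=\|f(u)-f(v)\|.$$
Both $d$ and $d^2$ satisfy the triangle inequality.

**Definition 1.** (Optimal Unbiased Sampling) A *design* is an estimator
$$\hat f=w_*+\sum_{v\in V}w_vf(v)$$
whose random real weights are independent of $f$, and which is unbiased for every $f\in\{0,1\}^V$. Equivalently, $\mathbb E_S[w_*]=0$ and $\mathbb E_S[w_v]=1/n$. It has *budget* $r$ if in every outcome at most $r$ of the $w_v$ are nonzero. Its expected variance is
$$\mathcal V(\hat f)=\mathbb E_M[\mathrm{Var}_S(\hat f)]=\mathbb E_S\|\hat f-\bar f\|^2 .$$
The OUS problem is to minimize $\mathcal V$ over designs with budget $r\ge1$. We denote the infimum by $\mathrm{OPT}(r)$.

The joint law of the weights is otherwise arbitrary. Adaptive polls and nonlinear estimators are outside this definition, and we make no claim about them.

Partitioned sampling is one kind of design. It splits $V$ into groups, samples uniformly within each group, and weights the group averages by group size. A partition is *simple* if each group gets one sample. Let $\mathrm{PART}(r)$ be the least expected variance of partitioned sampling with at most $r$ samples. For a partition $\mathcal P$, put
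$$g(\mathcal P)=\sum_{G\in\mathcal P}\mathrm{Vol}(G),\qquad \mathrm{Vol}(G)=\sum_{(u,v)\in G^2}d(u,v)^2 .$$

**Fact 1** (Huang, Li and Chen 2017, Theorems 1 and 2). *A simple partition $\mathcal P$ has expected variance $g(\mathcal P)/2n^2$. The minimum of this quantity over partitions into at most $r$ groups is $\mathrm{PART}(r)$.*

## 3 Solving the OUS Problem

For a nonempty set $A\subseteq V$ of *anchors*, let
$$c(A)=\frac1n\sum_{v\in V}d(v,A),\qquad c_k=\min_{1\le|A|\le k}c(A).$$
Thus $c_k$ is the normalized $k$-median cost of $(V,d)$. Our main result shows that it plays the role for all designs that $g$ plays for partitions.

**Theorem 1.** *Let $f$ follow the steady state of any instance of the VIO model (recalled in Section 4). For all integers $r,k,t\ge1$,*
$$\mathrm{OPT}(r)\ \ge\ \frac{c_{r+2}^2}{600\,(r+1)}\qquad\text{and}\qquad \mathrm{OPT}(k+t)\ \le\ \frac{2c_k^2}{t}.$$

*Proof (Sketch).* For the lower bound, run a design twice independently on the same opinions. The difference of the two estimates involves at most $2r$ people and has mean square $2\mathcal V$. Lemma 3 below shows that a sparse combination of small norm nearly annihilates every Lipschitz function. We apply it to the distance from the first sample. This function vanishes on the first sample, and by unbiasedness the second run estimates its population average, which is a $k$-median cost. The upper bound is attained by Algorithm 1. ∎

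Complete proofs of this and all later statements are in the appendix.

**Algorithm 1: Anchored Sampling**

*Input:* anchors $A$ and a number of draws $t$.

1. Assign each $v$ to a nearest anchor $a(v)$.
2. Set $q_v=\frac1{2n}+\frac{d(v,A)}{2n\,c(A)}$, or $q_v=\frac1n$ if $c(A)=0$.
3. Draw $x_1,\dots,x_t$ independently from $q$. Interview them and the anchors.
4. Output
$$\hat f=\frac1n\sum_{v\in V}f(a(v))+\frac1t\sum_{i=1}^t\frac{f(x_i)-f(a(x_i))}{n\,q_{x_i}}.$$

**Lemma 1.** *For every prior, anchored sampling is a design with budget $|A|+t$ and $\mathcal V(\hat f)\le 2c(A)^2/t$. Moreover, $\mathrm{Var}_S(\hat f)\le 2/t$ for every fixed $f$.*

Metric $k$-median has a deterministic polynomial-time $(3+\eta)$-approximation for every fixed $\eta>0$ (Arya et al. 2004). Choosing the anchors with it gives the following.

**Corollary 1.** *In the VIO model, the following designs can be constructed from the similarities in polynomial time.*

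*(a) For any $r,t\ge1$, a design with budget $r+2+t$ and expected variance $O(r/t)\cdot\mathrm{OPT}(r)$. In particular, for $0<\varepsilon\le1$ and $r\ge6/\varepsilon$, budget $(1+\varepsilon)r$ suffices for expected variance $O(1/\varepsilon)\cdot\mathrm{OPT}(r)$.*

*(b) For any $\tau>0$, a design with expected variance at most $\tau$ and budget $O(N(\tau))$, where $N(\tau)=\min\{r\ge1:\mathrm{OPT}(r)\le\tau\}$. Moreover,*
$$N(\tau)=\Theta\Big(\min_{k\ge1}\big(k+c_k^2/\tau\big)\Big).$$

*All implied constants are universal.*

We have not optimized the constants. The dependence on $\varepsilon$, however, is the best possible.

**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for each fixed $\varepsilon\in(0,\gamma)$. Given a VIO instance, $r$ and $\tau>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}(r)\le\tau\qquad\text{from}\qquad \mathrm{OPT}(\lfloor(1+\varepsilon)r\rfloor)>\gamma\tau/\varepsilon .$$

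In particular, $\mathrm{OPT}(r)$ is NP-hard to approximate within any constant factor, so the extra interviews in Corollary 1(a) are needed.

### 3.1 Coping with Inexact Similarities

Algorithm 1 remains unbiased and keeps the bound $2/t$ whatever distances it is given. The first bound of Lemma 1 uses only $\|f(u)-f(v)\|\le d(u,v)$. Hence running the algorithms on a metric $\tilde d$ with $d\le\tilde d\le\kappa d$ worsens the guarantees of Corollary 1 by at most a factor $\kappa^2$. This also handles irrational distances: round them up to rationals within one percent and take the shortest-path metric.

## 4 Opinion Evolution as Copying

In the VIO model, people are the nodes of a directed graph with nonnegative edge weights. Each node has an independent Bernoulli$(\mu^{(0)})$ innate opinion, which it expresses initially. Node $v$ updates at the times of a Poisson process of rate $\lambda_v$. With *inward probability* $p_v>0$ it returns to its innate opinion. Otherwise it adopts the expressed opinion of an out-neighbor chosen in proportion to edge weight. The steady state is the limiting law of the expressed opinions.

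We need only one feature of this process.

**Definition 2.** A *copying process* is a finite sequence of random variables with $X_0=0$, $X_1=1$ and $X_z=X_{J_z}$ for $z\ge2$. The indices $J_z\in\{0,\dots,z-1\}$ are independent, with arbitrary laws. A *copying prior* is a limit of laws of vectors $(X_{z(v)})_{v\in V}$ taken from copying processes.

**Lemma 2.** *The steady state of every VIO instance is a copying prior.*

The next lemma is the technical core of the paper. Its bound depends only on the number of variables in the combination, however many unobserved variables the process contains.

**Lemma 3.** (Copying inequality) *Let $(X_z)$ be a copying process and let $\phi:L^2\to\mathbb R$ be 1-Lipschitz. If the real numbers $\nu_z$ sum to zero and at most $m$ of them are nonzero, then*
$$\Big(\sum_z\nu_z\,\phi(X_z)\Big)^2\le 75\,m\,\Big\|\sum_z\nu_zX_z\Big\|^2 .$$

Here $X_z$ is regarded as a point of $L^2$, so $\phi(X_z)$ is a number.

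We prove Theorem 1 for all copying priors. By the construction in Lemma 2, it therefore also holds before the steady state is reached, and for independent innate opinions with different means. Some assumption on the prior is unavoidable.

**Proposition 1.** *For general priors, given as uniform distributions on explicit lists of opinion vectors, $N(\tau)$ is NP-hard to approximate within any constant factor.*

## 5 Comparison with Partitioned Sampling

Anchored sampling is competitive with partitions even when no model is assumed.

**Proposition 2.** *For every prior, $c_r^2\le 2r\,\mathrm{PART}(r)$. Hence a design with budget $O(r)$ and expected variance at most $\mathrm{PART}(r)$ can be found in polynomial time.*

In the other direction, Theorem 1 extends the optimality of simple partitions in Fact 1 to all designs, with a loss that we determine up to a constant.

**Theorem 3.** *For $1\le r\le n$, write $\Lambda=\ln(16n/r)$.*

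*(a) In every VIO instance, $\mathrm{PART}(K)\le\mathrm{OPT}(r)$ for some $K=O(r\Lambda/\ln\Lambda)$.*

*(b) For every even $r$, there are VIO instances with arbitrarily large $n$ in which $\mathrm{PART}(K)\le\mathrm{OPT}(r)$ requires $K=\Omega(r\Lambda/\ln\Lambda)$.*

*(c) For every even $r$, there are VIO instances with arbitrarily large $n$ in which $\mathrm{PART}(r)/\mathrm{OPT}(r)=\Omega((n/r)^{1/3})$.*

The instances in (b) and (c) consist of leaders whose followers differ widely in loyalty. A partition needs separate groups for the different levels of loyalty. Anchored sampling lets a single draw serve all levels.

# Appendix: Mathematical Proofs

Section A proves the two lemmas on copying. Section B proves Theorem 1 and its consequences. Section C contains the hardness results, and Section D the comparison with partitions.

## A Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Generate each innate opinion by copying $X_1$ with probability $\mu^{(0)}$ and $X_0$ otherwise. These $n$ variables form layer 0.

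Fix a small $h>0$ and add further layers of $n$ variables. With probability $1-\lambda_vh$, the variable of $v$ copies its own predecessor. With probability $\lambda_vh$, it performs a VIO update, copying either its innate opinion or a random out-neighbor in the previous layer. This is a copying process.

The vector of innate and expressed opinions evolves from layer to layer with transition matrix $I+h\mathcal G+O(h^2)$, where $\mathcal G$ is the generator of the VIO process. With $h=T/\ell$ and $\ell\to\infty$, the law of layer $\ell$ therefore converges to the VIO law at time $T$. Copying priors are closed under limits, so we may let $T\to\infty$. ∎

**Proof of Lemma 3.** We spread each coefficient into a measure and push these measures backward through the process, keeping those of opposite sign apart.

*Notation.* Work in $H=L^2\oplus\mathbb R$, and extend $\phi$ by ignoring the last coordinate. Let $H_N=\mathrm{span}(X_0,\dots,X_N)$. For a nonnegative measure $\mu$ on the indices, put
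$$U(\mu)=\tfrac12\sum_{u,u'}\mu(u)\mu(u')\|X_u-X_{u'}\|^2 .$$
Suppose $\mu$ has mass $\omega>0$, mean $y=\frac1\omega\sum_u\mu(u)X_u$ and variance $s^2=\frac1\omega\sum_u\mu(u)\|X_u-y\|^2$. Then for every $x\in H$,
$$U(\mu)=\omega^2s^2,\qquad \sum_u\mu(u)\|X_u-x\|^2=\omega\,(s^2+\|y-x\|^2).\tag{1}$$

Let $P_N$ be the law of $J_N$ for $N\ge2$, and let $P_1=\delta_0$. The vector $\xi_N=X_N-\sum_uP_N(u)X_u$ lies in $H_N$ and satisfies
$$\xi_N\perp H_{N-1},\qquad \|\xi_N\|^2\ge U(P_N).\tag{2}$$
For $N=1$ this is immediate. For $N\ge2$ it holds, with equality, because $J_N$ is independent of $X_0,\dots,X_{N-1}$.

*A stronger statement.* A *cloud* of level $N$ consists of a sign $\chi_i\in\{\pm1\}$, a nonnegative measure $\mu_i$ on $\{0,\dots,N\}$, and a nonzero offset $b_i\in H$ with $b_i\perp H_N$. Write $\omega_i,y_i,s_i^2$ for the mass, mean and variance of $\mu_i$. A *configuration* is a finite family of clouds with $\sum_i\chi_i\omega_i=0$. Its value is
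$$F=\sum_i\chi_i\omega_i\,\phi(y_i+b_i)-\frac54\Big\|\sum_i\chi_i\omega_iy_i\Big\|^2-\sum_i\Big(U(\mu_i)+\frac14\omega_i^2\|b_i\|^2\Big)-15\,\#\{i:\omega_i>0\},$$
where empty clouds contribute nothing. We prove by induction on $N$ that $F\le0$ for every configuration of level $N$.

Fix the signs and offsets, and let the measures vary. The first three terms of $F$ are continuous and the last is upper semicontinuous. The numbers $\phi(y_i+b_i)$ are bounded and each $b_i\ne0$, so $F\to-\infty$ as the total mass grows. Hence $F$ attains its maximum. Choose a maximizer with as few nonempty clouds as possible. It suffices to show that this maximizer has $F\le0$.

*Step 1: clouds of opposite sign have disjoint supports.* Suppose that $\chi_i=1$, $\chi_j=-1$ and $\mu_i(z),\mu_j(z)>0$. In this step $a$ ranges over $\{i,j\}$. Put
$$\ell_a=\|y_a-X_z\|,\qquad \beta_a=\|b_a\|,\qquad \omega=\min(\omega_i,\omega_j),\qquad \Delta^2=\sum_a\big(s_a^2+\ell_a^2+\tfrac12\beta_a^2\big).$$

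First remove a small mass $t>0$ at $z$ from both clouds. The result is a configuration, and the second and fourth terms of $F$ are unchanged. The mean $y_a$ moves by $t\ell_a/(\omega_a-t)$. Also,
$$|\phi(y_i+b_i)-\phi(y_j+b_j)|\le\sum_a(\ell_a+\beta_a).$$
So the first term of $F$ decreases by at most $t\sum_a(2\ell_a+\beta_a)$. By (1), $U(\mu_a)$ decreases by $t\omega_a(s_a^2+\ell_a^2)$. The quantity $\frac14\omega_a^2\beta_a^2$ decreases by $\frac12t\omega_a\beta_a^2-O(t^2)$. Letting $t\to0$, maximality and Cauchy–Schwarz give
$$\omega\Delta^2\le\sum_a\omega_a\big(s_a^2+\ell_a^2+\tfrac12\beta_a^2\big)\le\sum_a(2\ell_a+\beta_a)\le\sqrt{12}\,\Delta .$$
Therefore
$$\omega^2\Delta^2\le12.\tag{3}$$

Now return to the maximizer and make a second move, in the spirit of pivotal sampling (Deville and Tillé 1998). Rescale $\mu_i$ and $\mu_j$ to have masses $\omega_i+t$ and $\omega_j+t$, where $t\ge-\omega$. This is again a configuration, with the same means and variances. The first three terms of $F$ form a quadratic polynomial in $t$. Its linear coefficient vanishes by maximality at $t=0$. Its quadratic coefficient is $-\Gamma$, where
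$$\Gamma=\tfrac54\|y_i-y_j\|^2+\sum_a\big(s_a^2+\tfrac14\beta_a^2\big).$$
The random variables $y_i,y_j$ take values in $[0,1]$, while $X_z\in\{0,1\}$. Thus $(y_i-X_z)(y_j-X_z)\ge0$ pointwise, which gives $\|y_i-y_j\|^2\le\ell_i^2+\ell_j^2$. Hence $\Gamma\le\frac54\Delta^2$.

At $t=-\omega$, the first three terms lose $\Gamma\omega^2$, which is at most 15 by (3). The last term gains at least 15, since a cloud becomes empty. We obtain a maximizer with fewer nonempty clouds, a contradiction.

*Step 2: lowering the level.* If $N=0$, Step 1 shows that all nonempty clouds have the same sign. Since $\sum_i\chi_i\omega_i=0$, there are none, and $F=0$.

Let $N\ge1$ and discard the empty clouds. Put $\pi_i=\mu_i(N)$ and $h=\|\xi_N\|^2$, and define
$$\mu_i'=\mu_i-\pi_i\delta_N+\pi_iP_N,\qquad b_i'=b_i+(\pi_i/\omega_i)\,\xi_N .$$
The masses are unchanged, and $y_i'=y_i-(\pi_i/\omega_i)\xi_N$. Hence $y_i'+b_i'=y_i+b_i$, and the first and fourth terms of $F$ are unchanged. We have $b_i'\perp H_{N-1}$ and
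$$\omega_i^2\|b_i'\|^2=\omega_i^2\|b_i\|^2+\pi_i^2h,\tag{4}$$
so the new family is a configuration of level $N-1$.

For $u<N$, (1) and (2) give
$$\sum_{u'}P_N(u')\|X_{u'}-X_u\|^2=U(P_N)+\|X_N-\xi_N-X_u\|^2\le\|X_N-X_u\|^2 .$$
Expanding $U$, we conclude that
$$U(\mu_i')\le U(\mu_i)+\pi_i^2U(P_N)\le U(\mu_i)+\pi_i^2h.\tag{5}$$

By Step 1, all clouds with $\pi_i>0$ have the same sign. Together with (2), this gives
$$\Big\|\sum_i\chi_i\omega_iy_i\Big\|^2-\Big\|\sum_i\chi_i\omega_iy_i'\Big\|^2=h\Big(\sum_i\chi_i\pi_i\Big)^2\ge h\sum_i\pi_i^2.\tag{6}$$
By (4)–(6), the new value satisfies
$$F'\ge F+\big(\tfrac54-1-\tfrac14\big)h\sum_i\pi_i^2=F.$$
The induction hypothesis gives $F'\le0$, so $F\le0$.

*Step 3: conclusion.* For each $\nu_z\ne0$, take a cloud with the sign of $\nu_z$, measure $|\nu_z|\delta_z$ and offset $(0,\eta)\in H$. Letting $\eta\to0$ in $F\le0$ gives
$$\sum_z\nu_z\phi(X_z)\le\frac54\Big\|\sum_z\nu_zX_z\Big\|^2+15m .$$
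Apply this to $\lambda\nu$ for all real $\lambda$. The discriminant of the resulting quadratic inequality is nonpositive. This is the lemma, as $4\cdot\frac54\cdot15=75$. ∎

## B Proof of Theorem 1

**Proof of Lemma 1.** For fixed $f$, each of the $t$ independent correction terms has mean $\bar f-\frac1n\sum_vf(a(v))$. So $\hat f$ is unbiased, and
$$\mathrm{Var}_S(\hat f)\le\frac1t\sum_v\frac{(f(v)-f(a(v)))^2}{n^2q_v}.$$
Since $q_v\ge1/2n$, this is at most $2/t$. Under $\mathbb E_M$ the numerator becomes $d(v,A)^2$. If $c(A)=0$, the sum vanishes. Otherwise $q_v\ge d(v,A)/(2n\,c(A))$ gives the bound $2c(A)^2/t$. ∎

**Proof of Theorem 1.** The upper bound is Lemma 1 with optimal anchors.

For the lower bound, extend $f$ to two extra symbols by $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$, and let $V^+=V\cup\{\mathbf 0,\mathbf 1\}$. For $T\subseteq V$ and $v\in V^+$, define
$$\phi_T(v)=\min_{u\in T\cup\{\mathbf 0,\mathbf 1\}}\|f(v)-f(u)\|.$$
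If $\nu\in\mathbb R^{V^+}$ sums to zero and has at most $m$ nonzero entries, then
$$\Big(\sum_v\nu_v\phi_T(v)\Big)^2\le75\,m\,\Big\|\sum_v\nu_vf(v)\Big\|^2.\tag{7}$$
Indeed, the distance to a set is 1-Lipschitz, so Lemma 3 gives (7) when $f$ is taken from a copying process. Both sides are continuous in the law of $f$. Hence (7) holds for every copying prior, and by Lemma 2 for the VIO model.

We next relate $\phi_T$ to the $k$-median cost. For $b\in\{0,1\}$, let $v_b\in V$ minimize $\|f(v)-b\|$. Since the variables are binary, every $v\in V$ satisfies
$$d(v,v_b)^2\le\|f(v)-b\|^2+\|f(v_b)-b\|^2\le2\|f(v)-b\|^2.$$
So $d(v,T\cup\{v_0,v_1\})\le\sqrt2\,\phi_T(v)$. Whenever $|T|\le r$, it follows that
$$\frac1n\sum_{v\in V}\phi_T(v)\ge\frac{c_{r+2}}{\sqrt2}.\tag{8}$$

Now take a design with budget $r$ and finite expected variance $\mathcal V$. Let $w,w'$ be independent copies of its weights, with estimates $\hat f,\hat f'$. Let $T=\{v\in V:w_v\ne0\}$. Set $\nu_v=w_v'-w_v$ for $v\in V$ and $\nu_{\mathbf 1}=w_*'-w_*$, and choose $\nu_{\mathbf 0}$ so that $\nu$ sums to zero. Then $\nu$ has at most $2r+2$ nonzero entries, and
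$$\sum_{v\in V^+}\nu_vf(v)=\hat f'-\hat f,\qquad \mathbb E_S\|\hat f'-\hat f\|^2=2\mathcal V .$$

Since $\phi_T$ vanishes on $T\cup\{\mathbf 0,\mathbf 1\}$,
$$\sum_{v\in V^+}\nu_v\phi_T(v)=\sum_{v\in V}w_v'\,\phi_T(v).$$
Conditionally on $w$, the mean of this quantity is the left side of (8). Taking expectations in (7) and using Jensen's inequality gives
$$c_{r+2}^2/2\le75\,(2r+2)\cdot2\mathcal V .$$
Thus $\mathcal V\ge c_{r+2}^2/(600(r+1))$. ∎

**Proof of Corollary 1.** For each $k$, compute $A_k$ with $|A_k|\le k$ and $c(A_k)\le4c_k$. For $k\ge n$ take $A_k=V$.

(a) Run Algorithm 1 with $A_{r+2}$. By Lemma 1 and Theorem 1,
$$\mathcal V\le\frac{32c_{r+2}^2}{t}\le\frac{19200(r+1)}{t}\,\mathrm{OPT}(r).$$
For the second statement, take $t=\lfloor\varepsilon r\rfloor-2\ge\varepsilon r/2$.

(b) The anchors $A_k$ with $t=1+\lfloor2c(A_k)^2/\tau\rfloor$ give expected variance at most $\tau$ with budget at most $k+1+32c_k^2/\tau$. Use the $k\le n$ that gives the smallest budget. Conversely, if $r=N(\tau)$, then Theorem 1 with $k=r+2$ gives
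$$k+c_k^2/\tau\le r+2+600(r+1)=O(r).\qquad∎$$

## C Proofs of Theorem 2 and Proposition 1

Both reductions encode covers as sparse linear combinations, an idea used by Arora et al. (1997). We write $W_v=nw_v$, and $\mathbb 1$ for the all-ones vector.

**Proof of Theorem 2.** Petrank (1994) proved that there are constants $b\ge2$ and $\delta\in(0,1)$ for which the following problem is NP-hard. The input is a family of triples on $3k$ elements, with each element in at most $b$ triples. One must distinguish the case that some $k$ triples are disjoint (YES) from the case that every disjoint subfamily has at most $(1-\delta)k$ triples (NO).

We may assume $k\ge24/\delta$. Add singleton sets, with repetitions, until each element lies in exactly $b$ sets. Call the sets $B_1,\dots,B_J$, so that $k\le J\le3bk$. Put
$$s=\lfloor\delta k/24\rfloor,\qquad D=\lfloor\delta/(400b\varepsilon)\rfloor,\qquad r=DJ+k+4s .$$
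For small $\varepsilon$ we have $D\ge1$ and $r\le4bkD$. Hence $\varepsilon r\le\delta k/100\le s$. Implied constants below depend only on $b$ and $\delta$.

*The network.* Take $\mu^{(0)}=1/2$ and unit rates. Create a *source* $e_i$ for each element and a source $u_j$ for each set. Every source has a self-loop and inward probability 1. For each $j$, create $D$ *probes* with inward probability $1/2$. Each has unit-weight edges to $u_j$ and to the $e_i$ with $i\in B_j$.

Write $x_v=2f(v)-1$ and $z_j=x_{u_j}+\sum_{i\in B_j}x_{e_i}$. The sources are independent uniform signs. In the steady state, the probes are conditionally independent given the sources. A probe $v$ of the set $B_j$ satisfies
$$x_v=\frac{z_j}{2(|B_j|+1)}+\eta_v,\qquad \tfrac78\le\|\eta_v\|^2\le1,$$
where $\eta_v$ has conditional mean zero. So $\eta_v$ is orthogonal to the constants, to the sources and to the other $\eta$'s.

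For any weights, the scaled error has the form
$$E:=2n(\hat f-\bar f)=C_0+\sum_v(W_v-1)x_v,\qquad C_0=2nw_*+\sum_v(W_v-1).$$

*YES case.* Let $g_j\in\mathbb R^V$ equal $1$ on the sources occurring in $z_j$, equal $-2(|B_j|+1)/D$ on the probes of $B_j$, and vanish elsewhere. Then $g_j\cdot x$ is a multiple of the sum of the $\eta_v$ over these probes. So the variables $g_j\cdot x$ are orthogonal, with squared norms at most $64/D$.

Set $\alpha_j=2-b$ for the $k$ disjoint triples and $\alpha_j=1$ for the other sets. Every element $i$ has $\sum_{j:\,i\in B_j}\alpha_j=1$. Hence $\mathbb 1-\sum_j\alpha_jg_j$ is nonzero on at most $k$ sources.

Choose a uniformly random $s$-subset $I\subseteq\{1,\dots,J\}$. Let $\zeta_j=1-J/s$ for $j\in I$ and $\zeta_j=1$ otherwise. Define
$$W=\mathbb 1-\sum_j\alpha_j\zeta_jg_j,$$
and choose $w_*$ so that $C_0=0$. Since $\mathbb E_S[\zeta_j]=0$, this is a design. It uses at most $DJ$ probes and $k+4s$ sources, so it has budget $r$. As $\mathbb E_S[\zeta_j^2]\le J/s$,
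$$\mathbb E_S\|E\|^2\le\frac{64b^2J^2}{sD}=O(\varepsilon k).$$
Define $\tau=16b^2J^2/(sDn^2)$. Then $\mathrm{OPT}(r)\le\tau$.

*NO case.* Fix any weights that interview at most $(1+\varepsilon)r\le DJ+k+5s$ people. We show that $\|E\|^2=\Omega(k)$. If at least $s$ probes have weight zero, projecting $E$ onto their $\eta_v$ gives $\|E\|^2\ge7s/8$.

Otherwise at most $k+6s\le(1+\delta/4)k$ sources are interviewed. Call an element $i$ *touched* if $e_i$ is interviewed, or if $u_j$ is interviewed for some $B_j\ni i$. Take a maximal disjoint family among the interviewed triples. It has at most $(1-\delta)k$ members, and every other interviewed source touches at most two further elements. So the number of touched elements is at most
$$(1-\delta)k+2(1+\delta/4)k=3k-\delta k/2 .$$

Let $Z$ be the set of untouched elements, so that $|Z|\ge\delta k/2$. Put
$$\psi=\sum_{i\in Z}x_{e_i}-\sum_j|Z\cap B_j|\,x_{u_j}.$$
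This variable involves only sources of weight zero. It is orthogonal to the constants and to every $z_j$, and hence to every probe. Thus $\langle E,\psi\rangle=(b-1)|Z|$, while $\|\psi\|^2\le(1+3b)|Z|$. By Cauchy–Schwarz,
$$\|E\|^2\ge|Z|/(1+3b)=\Omega(k).$$

Therefore $\mathrm{OPT}(\lfloor(1+\varepsilon)r\rfloor)=\Omega(k/n^2)=\Omega(\tau/\varepsilon)$, and a small enough $\gamma$ completes the proof. ∎

The NO bound holds for each realization of the weights, and $\|E\|^2$ is efficiently computable. By Markov's inequality, the theorem thus also rules out randomized polynomial-time algorithms that merely draw the weights of a design with budget $(1+\varepsilon)r$ and ratio $\gamma/(2\varepsilon)$, unless $\mathrm{NP}=\mathrm{RP}$.

**Proof of Proposition 1.** For every constant $C>1$, the following is NP-hard (Bellare et al. 1993; see Arora et al. 1997). Given $k$ and sets $B_1,\dots,B_J$ with union $\{1,\dots,m\}$, distinguish the case that some $k$ of the sets partition the union from the case that every cover needs more than $Ck$ sets. By taking disjoint copies, we may assume that $k\ge2$ and all $|B_j|\le k$.

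Create people $e_1,\dots,e_m$, and people $u_j,\bar u_j$ for each $j$. The prior chooses a scenario $i\in\{0,\dots,m\}$ uniformly. In scenario $i$, we set $f(e_{i'})=1$ exactly when $i'=i$, set $f(u_j)=1$ exactly when $i\in B_j$, and set $f(\bar u_j)=1-f(u_j)$.

Suppose that $\mathcal C$ indexes a partition by $k$ sets. Let
$$W^0=\sum_{j\in\mathcal C}\delta_{u_j}+J(\delta_{u_1}+\delta_{\bar u_1}).$$
Then $\mathbb 1-W^0$ is the sum of the $k+J$ vectors
$$\sum_{i\in B_j}\delta_{e_i}-\delta_{u_j}\quad(j\in\mathcal C),\qquad \delta_{u_j}+\delta_{\bar u_j}-\delta_{u_1}-\delta_{\bar u_1}\quad(1\le j\le J).$$
Each is orthogonal to $f$ in every scenario. Choose one uniformly, multiply it by $k+J$, and add it to $W^0$. With $w_*=0$, this is a design with zero expected variance and budget $2k+2\le3k$.

In the other case, for any set of at most $Ck$ people there is an $i\ge1$ such that each of them answers identically in scenarios $0$ and $i$. The value $\bar f$ differs by $1/n$ between these scenarios. So every design with budget at most $Ck$ has expected variance at least $1/(2n^2(m+1))$. For $\tau$ equal to half of this, the two cases give $N(\tau)\le3k$ and $N(\tau)>Ck$. ∎

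## D Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** Let $\mathcal P$ be an optimal partition into at most $r$ groups. By averaging and Cauchy–Schwarz, each group $G$ contains a point whose total distance to the members of $G$ is at most
$$\frac1{|G|}\sum_{(u,v)\in G^2}d(u,v)\le\sqrt{\mathrm{Vol}(G)}.$$
Using these points as anchors gives $nc_r\le\sqrt{r\,g(\mathcal P)}$. By Fact 1, $c_r^2\le2r\,\mathrm{PART}(r)$. For the second statement, apply Lemma 1 with 4-approximate anchors and $t=64r$. ∎

**Proof of Theorem 3(a).** We split the anchors' cells into rings, as in coreset constructions (Chen 2009). Let $A$ attain $c=c_{r+2}$. If $c=0$, grouping people by nearest anchor gives zero variance. Otherwise put
$$h_v=\max\{d(v,A),c\},\qquad R=1+\sqrt\Lambda,\qquad \theta=\frac{nc}{2400R(r+1)}.$$
Write $h(G)=\sum_{v\in G}h_v$, so that $h(V)\le2nc$.

Make each $v$ with $h_v>\theta$ a singleton group. Classify the other people by their nearest anchor and by $\lfloor\log_R(h_v/c)\rfloor$. They satisfy $1\le h_v/c\le n/r$, so there are at most $(r+2)(1+\Lambda/\ln R)$ classes. Cut each class into groups greedily, closing a group as soon as $h(G)>\theta$.

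At most $2nc/\theta=4800R(r+1)$ groups, singletons included, have $h(G)>\theta$. Each class contributes at most one other group. The total is $O(r\Lambda/\ln\Lambda)$.

Singletons have volume zero. Two people in the same class satisfy
$$d(u,v)^2\le h_u^2+h_v^2\le2Rh_uh_v .$$
A group cut from a class has $h(G)\le2\theta$, so $\mathrm{Vol}(G)\le2R\,h(G)^2\le4R\theta\,h(G)$. By Fact 1 and Theorem 1, the expected variance of the partition is at most
$$\frac{8R\theta nc}{2n^2}=\frac{c^2}{600(r+1)}\le\mathrm{OPT}(r).\qquad∎$$

**Proof of Theorem 3(b) and (c).** Let $r=2k$ and $\mu^{(0)}=1/2$, and fix integers $L\ge1$ and $R\ge2$. Create $k$ leaders, each with a self-loop and inward probability 1. For each level $j=1,\dots,L$, give each leader $R^j$ followers with inward probability $2R^{-2j}$ and a single edge, directed to that leader. Thus $n=k\sum_{j=0}^LR^j$.

In the steady state, followers disagree with their leaders independently, with probability $R^{-2j}$ at level $j$. Give each follower $v$ of level $j$ the weight $h_v=R^{-j}$, which is its distance to its leader. Give the leaders weight zero. The total weight is $kL$. Lemma 1, with the leaders as anchors and $t=k$, gives
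$$\mathrm{OPT}(r)\le2kL^2/n^2.\tag{9}$$

Call the followers of one leader at one level a *block*. Each block has weight 1. We claim that followers $u,v$ in different blocks satisfy $d(u,v)^2\ge Rh_uh_v$. If their leaders differ, then $d(u,v)^2=1/2\ge1/R\ge Rh_uh_v$. If they have the same leader and levels $i<j$, then
$$d(u,v)^2=R^{-2i}+R^{-2j}(1-2R^{-2i})\ge R^{-2i}\ge R\cdot R^{-i-j}.$$

It follows that every group satisfies $\mathrm{Vol}(G)\ge R\,h(G)(h(G)-1)$. Summing over at most $K$ groups, Cauchy–Schwarz and Fact 1 give
$$\mathrm{PART}(K)\ge\frac{RkL}{2n^2}\Big(\frac{kL}{K}-1\Big).\tag{10}$$

For (b), take $R=8L$ and let $L$ grow. If $K\le kL/2$, then (9) and (10) give $\mathrm{PART}(K)\ge4kL^2/n^2>\mathrm{OPT}(r)$. Here $\Lambda=\Theta(L\ln(8L))$, so $kL/2=\Theta(r\Lambda/\ln\Lambda)$.

For (c), take $L=3$ and $K=r$, and let $R$ grow. Then $\mathrm{PART}(r)\ge3Rk/(4n^2)$, while $\mathrm{OPT}(r)\le18k/n^2$. The ratio is at least $R/24$, and $n/r\le R^3$. ∎
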